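\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\ee}{\mathbb E}
\newcommand{\err}{\varepsilon}
\newcommand{\berr}{\bar\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ic}{I_{\mathrm c}}
\newcommand{\Vc}{V_{\mathrm c}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Was}{\mathsf W}

\title{\textbf{One-shot entanglement generation and distillation\\ via resolvent decoding, with a positive logarithmic term\\ for nonsingular states}}
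\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a quantum code deliver more entanglement than a binary hypothesis test certifies? We prove a one-shot bound for one-way entanglement distillation and for entanglement generation in which the decoder is built from an increasing path of operators. A straight path recovers the binary-testing theorem of Can and Wilde, and curved paths give more. For $n$ copies of a finite-dimensional state with coherent information $\Ic$ and information variance $\Vc>0$, at fixed infidelity $\err\in(0,1)$, we achieve the log-dimension
\[
n\Ic+\sqrt{n\Vc}\,\Phi^{-1}(\err)+\kappa\log n-O(1).
\]
Here $\kappa=\frac12$ unless the state is singular, meaning that the receiver alone can perfectly distinguish its eigenspaces with nonzero eigenvalue; in that case $\kappa=0$. No commutativity is assumed. The best previous general guarantee had no positive logarithmic term. The same yield is achievable for entanglement generation and transmission over a channel at any fixed input with $\Vc>0$. The expansion is exact for random-subspace codes when $\Ic>0$, and exact over all LOCC protocols when the state is maximally correlated.
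\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Two parties who share $n$ copies of a noisy state $\rho_{AB}$ can distill entanglement at the rate of its coherent information $\Ic$, using messages from Alice to Bob~\cite{DW}. If $\rho_{AB}$ is the output of a channel on part of a pure state, the same rate is achievable over the channel without any classical message~\cite{Devetak}. At fixed infidelity $\err$, a correction $\sqrt{n\Vc}\,\Phi^{-1}(\err)$ is also achievable~\cite{BDL,TBR,WTB}, where $\Vc$ is the information variance and $\Phi$ is the standard normal distribution function.

The next term is logarithmic. In classical channel coding its coefficient is typically $\frac12$, while it vanishes for certain singular channels such as the erasure channel~\cite{Polyanskiy,TT,AW}. The usual threshold-decoding bounds miss this term. It is obtained by ranking the competing explanations of the output by their likelihood.

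Can and Wilde~\cite[Theorem~3.1]{CW} proved a quantum counterpart of the threshold bound. Let $d=\dim A$, let $2\le m\le d$, and define
\begin{equation}\label{eq:B}
\cB(X)\coloneqq\frac{dm-1}{d^2-1}\,(dI_A\otimes X_B-X),\qquad
e_{d,m}\coloneqq\min_{0\le T\le I}\bigl\{\Tr[(I-T)\rho]+\Tr[T\cB(\rho)]\bigr\},
\end{equation}
where $X_B=\Tr_AX$. Their theorem states that a Petz decoder produces a maximally entangled state of dimension $m$ with infidelity at most
\begin{equation}\label{eq:CW}
e_{d,m}\Bigl(1-\frac{e_{d,m}}{dm}\Bigr).
\end{equation}
Cheng~\cite{Cheng} independently obtained the bound $e_{d,m}$ for entanglement generation. He derived it from a family of collision bounds, which also yields the error exponent found by Berta, Cheng, and Yao~\cite{BCY}.

Both \cite{CW} and \cite{Cheng} deduce the third-order term $-\frac12\log n$. Grootveld and Wilde~\cite{GW} then determined the third-order term of quantum hypothesis testing, and thereby improved the coding remainder to $O(1)$. To our knowledge this is the best general guarantee. The term $+\frac12\log n$ is known for noise that reduces to classical error patterns, such as qubit dephasing~\cite{TBR} and low-noise depolarizing channels~\cite{MF}. Can and Wilde showed for commuting hypotheses that \eqref{eq:CW} cannot give a positive logarithmic term, and they list going beyond this bound among their open directions~\cite[Section~7.2 and Appendix~E]{CW}.

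\subsection{Summary of results}
Our one-shot result keeps the encoder of \cite{CW} and changes the decoder. Let $(X_t)_{t\ge0}$ be a continuously differentiable, increasing path of operators on $AB$ with $X_0=0$. Theorem~\ref{thm:main} shows that the fidelity
\begin{equation}\label{eq:intro-main}
\int_0^\infty\Tr\Bigl[\bigl((\rho\,\#\,\dot X_t)\,(I+X_t+\cB(X_t))^{-1}\bigr)^2\Bigr]\dd t
\end{equation}
is achievable, where $\#$ is the matrix geometric mean. The path expresses a ranking: components of $\rho$ that enter it early have priority in decoding. The choice $X_t=t\rho$ implies \eqref{eq:CW} for every state and every $m$. The choice $X_t=t\rho^\alpha$ gives the logarithmic-derivative form of Cheng's collision bound.

The asymptotic gain from other paths depends on the following property.

\begin{definition}\label{def:singular}
Write $\rho_{AB}=\sum_a\lambda_a\Pi_a$, where the $\lambda_a$ are the distinct nonzero eigenvalues, and set $\beta_a\coloneqq\lambda_a\Tr_A\Pi_a$. The state is \emph{singular} if $\beta_a\beta_b=0$ for all $a\ne b$, and \emph{nonsingular} otherwise. Set $\kappa\coloneqq0$ in the first case and $\kappa\coloneqq\frac12$ in the second.
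\end{definition}

For example, every full-rank state other than $(I_A/d)\otimes\rho_B$ is nonsingular. For $\Vc>0$ and fixed $0<\err<1$, Theorem~\ref{thm:third} achieves target dimensions $m_n$ with
\begin{equation}\label{eq:intro-third}
\log m_n\ge n\Ic+\sqrt{n\Vc}\,\Phi^{-1}(\err)+\kappa\log n-O(1)
\end{equation}
in distillation, generation, and transmission. For nonsingular states with $\Ic>0$, this multiplies the previously guaranteed dimension by a factor of order $\sqrt n$.

Theorem~\ref{thm:converse} shows that \eqref{eq:intro-third} is sharp in two senses. When $\Ic,\Vc>0$, it is the exact expansion for the average performance of random subspaces with optimal decoding. For maximally correlated states with $\Vc>0$, it is the exact expansion over all protocols using local operations and classical communication (LOCC). Thus neither value of $\kappa$ can be raised in general. We also extend the limitation of \eqref{eq:CW} to noncommuting hypotheses, so the gain cannot be obtained by a finer evaluation of that bound.

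Several ingredients come from earlier work. For a straight path, our decoder is the logarithmic-derivative decoder of Beigi and Tomamichel~\cite{BT}, as adapted to entanglement by Cheng. The averaging argument in Section~\ref{sec:main} follows Cheng's three steps: balancing the two operators in a trace, applying Jensen's inequality, and twirling~\cite[Section~3.2]{Cheng}. Grootveld and Wilde~\cite{GW} use the largest eigenvalue in each Schur--Weyl block, together with geometric bounds on square-root traces, and Lemma~\ref{lem:envelope} is an estimate of that kind. Lemma~\ref{lem:esseen} is an operator version of Esseen's concentration inequality~\cite{Esseen}. What we add is the decoder for a curved path, the error formula of Corollary~\ref{cor:block}, its evaluation to accuracy $n^{-1/2}$, and a converse that detects singularity.

\subsection{Paper organization}
Section~\ref{sec:tools} fixes the tasks and the code ensemble. Section~\ref{sec:main} proves the one-shot theorem, Section~\ref{sec:cons} specializes it, and Section~\ref{sec:examples} gives examples. Sections~\ref{sec:third} and~\ref{sec:converse} prove third-order achievability and the converses. Two lemmas on tensor powers are proved in the appendices.

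\section{Operational setting and tools}\label{sec:tools}

\subsection{Notation}
All spaces are finite dimensional and logarithms are natural. We restrict $B$ to the support of $\rho_B$, so that $\rho_B>0$, and we often omit identity factors. The symbol $\one\{X\in S\}$ denotes a spectral projector, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.

For $X,Y\ge0$, the geometric mean $X\#Y$ is the largest $G\ge0$ with $\left(\begin{smallmatrix}X&G\\G&Y\end{smallmatrix}\right)\ge0$. It has the form $X^{1/2}KY^{1/2}$ for a contraction $K$, and it equals $(XY)^{1/2}$ when $X$ and $Y$ commute~\cite{Bhatia}. Our applications use only the commuting case.

Every $X\ge0$ on $AB$ obeys $X\le dI_A\otimes X_B$, and $d(dm-1)\le m(d^2-1)$ for $m\le d$. Hence
\begin{equation}\label{eq:Border}
0\le\cB(X)\le mI_A\otimes X_B\qquad(X\ge0).
\end{equation}

\subsection{Coding tasks}
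We use the definitions of \cite[Section~2.2]{CW}. The target is the maximally entangled state $\Phi^m$ of two $m$-dimensional systems $L$ and $\widehat L$. The infidelity of an output $\omega$ is $1-\Tr[\Phi^m\omega]$. In \emph{one-way distillation}, Alice applies an instrument from $A$ to $L$ and announces the outcome, and Bob decodes $B$ to $\widehat L$. In \emph{generation} over a channel $\mathcal N\colon A'\to B$, Alice prepares a pure state on $LA'$, sends $A'$, and announces nothing. In \emph{transmission}, her state must arise by encoding one half of $\Phi^m$.

We call $\rho_{AB}$ an \emph{output of $\mathcal N$} if $\rho_{AB}=(\mathrm{id}\otimes\mathcal N)(\phi_{AA'})$ with $\phi$ pure. By \cite[Lemma~4.4]{CW}, a generation code of dimension $m$ and infidelity at most $\err<1$ yields a transmission code with infidelity at most $\err$ and dimension
\begin{equation}\label{eq:conversion}
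\max\{1,\lfloor m\sqrt{1-\err}\rfloor\}.
\end{equation}

By the Choi correspondence, decoding channels $\mathcal D$ are in bijection with operators $D\ge0$ on $LB$ such that $\Tr_LD=I_B$, through $D=m(\mathrm{id}\otimes\mathcal D^\dagger)(\Phi^m)$. In particular $D\le mI$. The best target overlap obtainable from $\theta_{LB}\ge0$ is therefore
\begin{equation}\label{eq:Fstar}
F^*(\theta)=\frac1m\max\{\Tr[D\theta]:D\ge0,\ \Tr_LD=I_B\}.
\end{equation}
The constraint may be relaxed to $\Tr_LD\le I_B$, because adding $(I_L/m)\otimes(I_B-\Tr_LD)$ restores equality and does not lower the objective.

\subsection{Random subspaces and their moments}
Given an orthonormal basis $(\ket{b_a})_{a\in\mathbb Z_d}$ of $A$, define isometries $V_j=\sum_{a=0}^{m-1}\ket{b_{j+a}}_A\bra a_L$. The $d$ Kraus operators $V_j^\dagger/\sqrt m$ form an instrument, which is the cyclic-window encoder of \cite{CW}. With optimal decoders its fidelity is $\frac1m\sum_jF^*(V_j^\dagger\rho V_j)$. For a Haar-random basis, each $V_j$ is distributed as a Haar-random isometry $V\colon L\to A$. The mean infidelity is thus
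\begin{equation}\label{eq:ensemble}
\berr(\rho,m)\coloneqq1-\frac dm\,\ee F^*(V^\dagger\rho V).
\end{equation}

Let $Q=VV^\dagger$, and let $\mathbb F$ be the swap operator. The standard moments \cite[Section~3.3]{CW} are $\ee Q=\frac mdI$ and $\ee[Q\otimes Q]=aI+b\,\mathbb F$, where
\begin{equation}\label{eq:ab}
a=\frac{m(dm-1)}{d(d^2-1)},\qquad b=\frac{m(d-m)}{d(d^2-1)}.
\end{equation}
Consequently, for every operator $X$ on $AB$,
\begin{equation}\label{eq:moments}
\ee\bigl[Q\otimes\Tr_A[QX]\bigr]=aI_A\otimes X_B+bX,\qquad
\ee[QXQ]=aX+bI_A\otimes X_B.
\end{equation}

\section{One-shot coding theorem and proof}\label{sec:main}

A \emph{schedule} is a continuously differentiable family $(X_t)_{t\ge0}$ of operators on $AB$ with $X_0=0$ and derivative $\dot X_t\ge0$.

\begin{theorem}[Resolvent achievability]\label{thm:main}
Let $\rho_{AB}$ be a state, let $2\le m\le d=\dim A$ be an integer, and let $(X_t)$ be a schedule. With $\cB$ as in \eqref{eq:B}, define
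\begin{equation}\label{eq:Psi}
G_t\coloneqq\rho\,\#\,\dot X_t,\qquad
R_t\coloneqq\bigl(I+X_t+\cB(X_t)\bigr)^{-1},\qquad
\Psi\coloneqq\int_0^\infty\Tr[G_tR_tG_tR_t]\dd t.
\end{equation}
Then $\berr(\rho,m)\le1-\Psi$. In particular, some one-way distillation protocol with at most $d$ classical outcomes has target dimension $m$ and infidelity at most $1-\Psi$. If $\rho$ is an output of $\mathcal N$, some unassisted generation code for $\mathcal N$ has the same dimension and satisfies the same bound.
\end{theorem}

\begin{proof}
\emph{The decoder.} Fix $V$ and set
\begin{equation}
M_t\coloneqq d\Tr_L[V^\dagger X_tV],\qquad S_t\coloneqq(I_B+M_t)^{-1},\qquad
D\coloneqq d\int_0^\infty S_tV^\dagger\dot X_tVS_t\dd t.
\end{equation}
The integrand of $D$, including the factor $d$, is positive and has partial trace $S_t\dot M_tS_t=-\dot S_t$. Since $S_0=I_B$ and $S_t\ge0$, the integral converges and $\Tr_LD\le I_B$. Put $W_t\coloneqq\frac dmQ\otimes S_t$. Using $D$ in \eqref{eq:Fstar} gives
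\begin{equation}\label{eq:fixed}
\frac dmF^*(V^\dagger\rho V)\ge\frac d{m^2}\Tr[DV^\dagger\rho V]
=\int_0^\infty\Tr[\rho W_t\dot X_tW_t]\dd t.
\end{equation}

\emph{A convex lower bound.} Write $G_t=\rho^{1/2}K\dot X_t^{1/2}$ with $K$ a contraction. For Hermitian $W$,
\begin{equation}\label{eq:q}
q_t(W)\coloneqq\Tr[G_tWG_tW]=\Tr\bigl[(K\dot X_t^{1/2}W\rho^{1/2})^2\bigr]
\le\|\dot X_t^{1/2}W\rho^{1/2}\|_2^2=\Tr[\rho W\dot X_tW].
\end{equation}
The function $q_t(W)=\|G_t^{1/2}WG_t^{1/2}\|_2^2$ is convex. It is also nondecreasing on positive operators, because $q_t(W)-q_t(W')=\Tr[G_t(W-W')G_t(W+W')]$. Equations \eqref{eq:ensemble}, \eqref{eq:fixed}, and \eqref{eq:q}, with Jensen's inequality, give
\begin{equation}\label{eq:jensen}
1-\berr(\rho,m)\ge\int_0^\infty q_t(\ee W_t)\dd t.
\end{equation}

\emph{Averaging.} By \eqref{eq:ab} and \eqref{eq:moments},
\begin{equation}
\frac dm\ee[Q\otimes S_t^{-1}]
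=I+\frac{d(dm-1)}{d^2-1}I_A\otimes(X_t)_B+\frac{d(d-m)}{d^2-1}X_t=R_t^{-1}.
\end{equation}
Average the positive operator $\frac dmQ\otimes\left(\begin{smallmatrix}S_t&I\\I&S_t^{-1}\end{smallmatrix}\right)$ to obtain $\left(\begin{smallmatrix}\ee W_t&I\\I&R_t^{-1}\end{smallmatrix}\right)\ge0$. Taking the Schur complement gives $\ee W_t\ge R_t$. Monotonicity of $q_t$ in \eqref{eq:jensen} now proves $1-\berr(\rho,m)\ge\Psi$.

\emph{Fixed protocols.} Some basis performs at least as well as the Haar average, which gives the distillation protocol. For that basis, some outcome $j$ of positive probability has conditional fidelity at least $\Psi$. In the channel setting, Alice directly prepares the normalized vector proportional to $V_j^\dagger\ket\phi$, and Bob uses the decoder for that outcome.
\end{proof}

\section{Binary-testing and block-diagonal consequences}\label{sec:cons}

\subsection{Straight schedules}
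We first check that Theorem~\ref{thm:main} contains the theorem of Can and Wilde, including its quadratic correction.

\begin{corollary}[Recovery of the binary-testing bound]\label{cor:CW}
For $X_t=t\rho$, we have $1-\Psi\le e_{d,m}(1-e_{d,m}/(dm))$.
\end{corollary}

\begin{proof}
Here $G_t=\rho$. The operator $\Gamma=\rho+\cB(\rho)\ge\rho$ has trace $dm$. Let $\gamma_i$ be its positive eigenvalues, and let $\rho_{ij}$ be the entries of $\rho$ in the corresponding eigenvectors. For every Hermitian $H$,
\begin{equation}
\Psi=\sum_{i,j}\int_0^\infty\frac{|\rho_{ij}|^2\dd t}{(1+t\gamma_i)(1+t\gamma_j)}
\ge\sum_{i,j}\frac{2|\rho_{ij}|^2}{\gamma_i+\gamma_j}
\ge2\Tr[\rho H]-\Tr[\Gamma H^2].
\end{equation}
The first inequality is the arithmetic--geometric mean inequality. The second completes a square in each entry.

Let $T_1$ be a projector attaining $e_{d,m}$, and let $T_2=I-T_1$. Set $p_y=\Tr[T_y\rho]$ and $q_y=\Tr[T_y\cB(\rho)]$, so that $e_{d,m}=q_1+p_2$. Choose $H=\sum_y\frac{p_y}{p_y+q_y}T_y$, reading $0/0$ as $0$. Then
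\begin{equation}
1-\Psi\le\sum_y\frac{p_yq_y}{p_y+q_y}
=q_1+p_2-\frac{q_1^2}{p_1+q_1}-\frac{p_2^2}{p_2+q_2}
\le e_{d,m}-\frac{e_{d,m}^2}{dm},
\end{equation}
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

For $X_t=t\rho^\alpha$ with $\alpha>0$, we have $G_t=\rho^{(1+\alpha)/2}$. After the substitution $t\mapsto1/t$, the quantity $\Psi$ is the logarithmic-derivative bound in \cite[Theorem~3.1, Eq.~(15)]{Cheng}. We make no pointwise comparison with the symmetric-quotient version of that bound.

\subsection{Schedules that rank invariant blocks}
The next corollary lets different blocks of $\rho$ enter the schedule at different speeds.

\begin{corollary}[Error formula for ranked blocks]\label{cor:block}
Let $\rho$ and $m$ be as in Theorem~\ref{thm:main}, and let $\tau>0$ act on $B$. Let $(P_k)$ be orthogonal projectors that sum to $I_{AB}$ and commute with both $\rho$ and $I_A\otimes\tau$. Let $r_t=\sum_kr_k(t)P_k$, where each $r_k$ is continuously differentiable and nondecreasing with $r_k(0)=0$. Suppose that
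\begin{equation}\label{eq:domination}
m\Tr_A[r_t\rho]\le t\tau\qquad\text{for all }t\ge0.
\end{equation}
Then, with $\omega_t\coloneqq\rho^{1/2}(I+t\tau)^{-1}\rho^{1/2}$,
\begin{equation}\label{eq:block}
\berr(\rho,m)\le\int_0^\infty\Tr\bigl[(-\dot\omega_t)(I+r_t\omega_t)^{-2}\bigr]\dd t.
\end{equation}
\end{corollary}

The operators $\rho$ and $\tau$ need not commute with each other.

\begin{proof}
Take $X_t=r_t\rho$, so that $G_t=\dot r_t^{1/2}\rho$. Equations \eqref{eq:Border} and \eqref{eq:domination} give $R_t\ge(I+t\tau+r_t\rho)^{-1}$. The identity
\[
(I+t\tau+r_t\rho)(I+t\tau)^{-1}\rho^{1/2}=\rho^{1/2}(I+r_t\omega_t)
\]
shows that
\begin{equation}
K_t\coloneqq\rho^{1/2}(I+t\tau+r_t\rho)^{-1}\rho^{1/2}=\omega_t(I+r_t\omega_t)^{-1}.
\end{equation}
Both $\omega_t$ and $K_t$ commute with every $P_k$. Monotonicity of $q_t$ therefore gives $\Psi\ge\int_0^\infty\Tr[\dot r_tK_t^2]\dd t$. Differentiating within each block,
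\begin{equation}
\frac{\mathrm d}{\mathrm dt}\Tr K_t=\Tr\bigl[\dot\omega_t(I+r_t\omega_t)^{-2}\bigr]-\Tr[\dot r_tK_t^2].
\end{equation}
Since $K_0=\rho$ and $0\le K_t\le\omega_t\to0$, the left side integrates to $-1$. This proves \eqref{eq:block}.
\end{proof}

\section{Examples and quantitative scope}\label{sec:examples}

\subsection{A single Bell-diagonal state}
The choice of schedule matters already for one copy. Let $\rho=\sum_kp_k\Phi_k$ be a mixture of orthogonal maximally entangled states of two $d$-dimensional systems, with $p_1=1-q$ and $0<q\le\frac12$. Take $m=d$. Then $\cB(\rho)=I-\rho$ and $e_{d,d}=2q$, so \eqref{eq:CW} equals $2q(1-2q/d^2)$.

For $X_t=t\Phi_1$, we have $G_t=\sqrt{p_1}\,\Phi_1$ and $R_t=I/(1+t)$. Hence $1-\Psi=q$, which is exactly the infidelity of keeping the state, up to a local unitary.

\subsection{Singular and nonsingular states}
Pure states are singular. So is the output of an erasure channel on a maximally entangled input.

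If a full-rank state is singular, let $S_a$ project onto the support of $\beta_a$. Then $\Pi_a\le I_A\otimes S_a$, and both families sum to the identity. Thus $\Pi_a=I_A\otimes S_a$ and $\rho=(I_A/d)\otimes\rho_B$, as claimed in the introduction.

Amplitude damping with probability $\eta\in(0,1)$, applied to $\sqrt{1-p}\ket{00}+\sqrt p\ket{11}$ with $0<p<1$, gives the nonzero eigenvalues $1-p\eta$ and $p\eta$. The two eigenvectors both have weight on $\ket0_B$, so the output is nonsingular whenever $p\eta\ne\frac12$.

A state is \emph{maximally correlated} if it has the form $\sum_{x,y}c_{xy}\ket{xx}\bra{yy}$. A two-qubit state of this form is nonsingular if it has rank two and $c_{01}\ne0$. If also $c_{00}\ne c_{11}$, it does not commute with $I_A\otimes\rho_B$.

\section{Achievable third-order asymptotics}\label{sec:third}

\subsection{Information quantities and the main estimate}
Fix $\rho_{AB}$ with $d\ge2$. Its coherent information and information variance are
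\begin{equation}
\Ic\coloneqq\Tr[\rho(\log\rho-\log\rho_B)],\qquad
\Vc\coloneqq\Tr[\rho(\log\rho-\log\rho_B-\Ic)^2].
\end{equation}
We assume $\Vc>0$ from now on. The letter $C$ denotes finite constants that depend only on $\rho$ and may change from line to line.

Draw an eigenvalue $\lambda$ of $\rho^{\otimes n}$ and an eigenvalue $s$ of $\rho_B^{\otimes n}$ with probability
\[
\lambda\Tr\bigl[\one\{\rho^{\otimes n}=\lambda\}\,\bigl(I\otimes\one\{\rho_B^{\otimes n}=s\}\bigr)\bigr],
\]
and set $Z_n\coloneqq\log(\lambda/s)$. This is the Nussbaum--Szko\l a variable~\cite{NS,Li}. It is distributed as a sum of $n$ independent copies of $Z_1$, which is bounded and has mean $\Ic$ and variance $\Vc$. The Berry--Esseen theorem gives
\begin{equation}\label{eq:BE}
\sup_x\Bigl|\Pr\{Z_n\le x\}-\Phi\Bigl(\frac{x-n\Ic}{\sqrt{n\Vc}}\Bigr)\Bigr|\le\frac C{\sqrt n}.
\end{equation}
It follows that, for all real $x$ and all $h\ge0$,
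\begin{equation}\label{eq:anti}
\Pr\{x\le Z_n\le x+h\}\le\frac{C(1+h)}{\sqrt n},\qquad
\ee\,e^{-|Z_n-x|/2}\le\frac C{\sqrt n}.
\end{equation}

We also have $\Ic<\log d$. Indeed, $\Ic=H(A|E)$ for a purifying system $E$, so $\Ic=\log d$ would force $\rho_{AE}=(I_A/d)\otimes\rho_E$. Up to an isometry on $B$, the state $\rho$ would then be $\Phi^d$ tensored with a local state of Bob, and such a state has $\Vc=0$.

\begin{theorem}[Third-order achievability]\label{thm:third}
Let $\rho_{AB}$ have $d\ge2$ and $\Vc>0$, and let $\kappa$ be as in Definition~\ref{def:singular}. For all $n\ge2$ and $2\le m\le d^n$,
\begin{equation}\label{eq:uniform}
\berr(\rho^{\otimes n},m)\le\Pr\{Z_n\le\log m-\kappa\log n\}+\frac C{\sqrt n}.
\end{equation}
Consequently, for each $0<\err<1$ there is a constant $c_{\rho,\err}$ such that, for all large $n$, one-way distillation from $\rho^{\otimes n}$ attains infidelity at most $\err$ with
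\begin{equation}\label{eq:third}
\log m_n\ge n\Ic+\sqrt{n\Vc}\,\Phi^{-1}(\err)+\kappa\log n-c_{\rho,\err}.
\end{equation}
If $\rho$ is an output of $\mathcal N$, the same holds for unassisted generation and transmission over $\mathcal N^{\otimes n}$.
\end{theorem}

The proof has three stages. We first choose a schedule that satisfies \eqref{eq:domination} with $\Tr\tau=O(mn^{-\kappa})$. We then bound \eqref{eq:block} by a probability involving classical variables, which are within bounded mean distance of Nussbaum--Szko\l a variables. Finally, we show that a bounded mean distance costs only $O(n^{-1/2})$ in probability. For this last step we work throughout with two independent halves of the copies.

\subsection{Choosing the schedule}
The eigenspaces of $\rho^{\otimes n}$ would be the natural blocks to rank, but Bob's operators need not preserve them. The first lemma supplies a substitute ranking with bounded mean loss.

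\begin{lemma}[Central envelope]\label{lem:envelope}
For each $n\ge1$ there is a permutation-invariant operator $\Lambda>0$ on $(AB)^n$ that commutes with every permutation-invariant operator and satisfies $\Lambda\ge\rho^{\otimes n}$. Moreover, let $J\ge0$ equal $\log\Lambda-\log\rho^{\otimes n}$ on the support of $\rho^{\otimes n}$ and zero on its kernel. Then $\Tr[\rho^{\otimes n}J]\le C$.
\end{lemma}

The second lemma is the source of the factor $\sqrt n$. It implies that Bob can locate the log-eigenvalue in a unit interval only with probability $O(n^{-1/2})$, even with a collective measurement.

\begin{lemma}[Operator anticoncentration]\label{lem:esseen}
Let $\rho$ be nonsingular. For each $n\ge1$ there is a permutation-invariant $\xi\ge0$ on $B^n$ with $\Tr\xi\le C$ such that, for all real $x$,
\begin{equation}\label{eq:esseen}
\Tr_{A^n}\bigl[\rho^{\otimes n}\one\{e^x\le\rho^{\otimes n}\le e^{x+1}\}\bigr]\le\frac\xi{\sqrt n}.
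\end{equation}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:envelope} and~\ref{app:esseen}.

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, so that $n_i\ge n/3$. For $i=1,2$, put $\varrho_i=\rho^{\otimes n_i}$ and $\sigma_i=\rho_B^{\otimes n_i}$. Let $\Lambda_i$, $J_i$, and in the nonsingular case $\xi_i$, be the operators that the lemmas provide for $n_i$ copies. We write $\Tr_A$ for the trace over all of Alice's factors. Define
\begin{equation}\label{eq:schedule}
\varrho\coloneqq\varrho_1\otimes\varrho_2,\qquad
\Lambda\coloneqq\Lambda_1\otimes\Lambda_2,\qquad
g(x)\coloneqq\frac{x^{3/2}}{1+x},\qquad
r_t\coloneqq g(t\Lambda)\Lambda^{-1}.
\end{equation}
The function $g$ is increasing and continuously differentiable on $[0,\infty)$, with $g(0)=0$. It also satisfies
\begin{equation}\label{eq:g}
g(x)\le x\,e^{-|\log x|/2}\quad(x>0),\qquad g(x)\ge\tfrac12\sqrt x\quad(x\ge1).
\end{equation}

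\begin{lemma}[Domination at the receiver]\label{lem:dom}
There are permutation-invariant operators $\tau_i\ge\sigma_i$ on $B^{n_i}$ with $\Tr\tau_i\le C$, and a numerical constant $C_0$, such that
\begin{equation}
\Tr_A[r_t\varrho]\le C_0\,n^{-\kappa}\,t\;\tau_1\otimes\tau_2\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
In the singular case, take $\tau_i=\sigma_i$ and use $r_t\le tI$.

In the nonsingular case, set $\sigma_i'\coloneqq\Tr_A[\varrho_i(I+J_i)]$ and $\tau_i\coloneqq\sigma_i'+\xi_i$. By the two lemmas, $\tau_i$ is permutation invariant, dominates $\sigma_i$, and has bounded trace.

On the support of $\varrho$, the operators $H_i\coloneqq\log\varrho_i$ and $J_i$ all commute, and $\log\Lambda=H_1+H_2+J_1+J_2$. Consider a joint eigenspace on which $\log\Lambda\in[x,x+1]$. If $J_1\ge J_2$ there, then
\begin{equation}\label{eq:interval}
H_2\in[x-H_1-2J_1,\;x-H_1+1].
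\end{equation}
Otherwise the same holds with the indices exchanged. Hence $\one\{x\le\log\Lambda\le x+1\}$ is at most the sum of the projectors for these two conditions, on the support of $\varrho$.

For fixed eigenvalues of $H_1$ and $J_1$, the interval \eqref{eq:interval} is covered by at most $2(1+J_1)$ unit intervals. Apply \eqref{eq:esseen} to the second half for each of them, and sum over the joint eigenspaces of $H_1$ and $J_1$. Treating the exchanged condition in the same way gives
\begin{equation}\label{eq:window}
\Tr_A\bigl[\varrho\,\one\{x\le\log\Lambda\le x+1\}\bigr]
\le\frac2{\sqrt{n/3}}\,(\sigma_1'\otimes\xi_2+\xi_1\otimes\sigma_2')
\le\frac{2\sqrt3}{\sqrt n}\,\tau_1\otimes\tau_2.
\end{equation}
By \eqref{eq:g}, $r_t\le t\exp(-\frac12|\log t+\log\Lambda|)$ for $t>0$. Summing \eqref{eq:window} over $x\in\mathbb Z-\log t$, with these geometrically decaying weights, proves the lemma.
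\end{proof}

\subsection{A classical comparison on each half}
For integrable real random variables, let $\Was(X,Y)$ be the minimum of $\ee|X-Y|$ over all couplings. This Wasserstein distance is a metric on distributions, and it equals $\int|\Pr\{X>x\}-\Pr\{Y>x\}|\dd x$. In particular, it equals $\ee X-\ee Y$ if $\Pr\{X>x\}\ge\Pr\{Y>x\}$ for all $x$.

For each eigenvalue $\mu$ of $\tau_i$, define
\begin{equation}
a_{i,\mu}\coloneqq\varrho_i^{1/2}\one\{\tau_i=\mu\}\varrho_i^{1/2},\qquad
w_{i,\mu}\coloneqq\varrho_i^{1/2}\one\{\tau_i\le\mu\}\varrho_i^{1/2}.
\end{equation}
These operators are permutation invariant, so they commute with $\Lambda_i$. Let the random triple $(\mu_i,\ell_i,v_i)$ take the value $(\mu,\ell,v)$ with probability
\begin{equation}\label{eq:triple}
\Tr\bigl[a_{i,\mu}\,\one\{\Lambda_i=\ell\}\,\one\{w_{i,\mu}=v\}\bigr].
\end{equation}
These numbers are nonnegative and sum to $\Tr\varrho_i=1$. Since $a_{i,\mu}\le w_{i,\mu}\le\varrho_i\le\Lambda_i$, we have $0<v_i\le\ell_i$ almost surely. Set
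\begin{equation}
Y_i\coloneqq\log(\ell_i/\mu_i),\qquad\Delta_i\coloneqq\log(\ell_i/v_i)\ge0.
\end{equation}

\begin{lemma}[Bounded mean distance]\label{lem:proxy}
For $i=1,2$, we have $\Was(Y_i-2\Delta_i,Z_{n_i})\le C$.
\end{lemma}

\begin{proof}
Drop the index $i$, and write $Z$ for $Z_{n_i}$. It suffices to bound $\ee\Delta$ and $\Was(Y,Z)$.

Put $w_\mu^-\coloneqq w_\mu-a_\mu$. This is the operator $w$ for the preceding eigenvalue, or zero for the smallest one. Klein's inequality on the support of $w_\mu$ states that $\Tr[w_\mu^-(\log w_\mu^--\log w_\mu)]\ge-\Tr a_\mu$. Therefore
\begin{equation}
\Tr[a_\mu\log w_\mu]\ge\Tr[w_\mu\log w_\mu]-\Tr[w_\mu^-\log w_\mu^-]-\Tr a_\mu.
\end{equation}
The sum over $\mu$ telescopes and gives $\ee\log v\ge\Tr[\varrho\log\varrho]-1$. Also $\ee\log\ell=\Tr[\varrho\log\Lambda]$. Hence $\ee\Delta\le\Tr[\varrho J]+1\le C$.

Next, draw $(\lambda,\ell,s)$ with probability $\lambda\Tr[\one\{\varrho=\lambda\}\one\{\Lambda=\ell\}\one\{\sigma=s\}]$, and set $\widehat Z\coloneqq\log(\ell/s)$. The variable $\log(\lambda/s)$ is distributed as $Z$, so
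\begin{equation}\label{eq:W1}
\Was(\widehat Z,Z)\le\ee\log(\ell/\lambda)=\Tr[\varrho J]\le C.
\end{equation}

To compare $Y$ with $\widehat Z$, let $U$ be an independent positive variable with $\Pr\{U>u\}=1/(1+u)$. The operator $\Lambda$ commutes with $\varrho$, $\tau$, and $\sigma$, and $\tau\ge\sigma$. Since inversion reverses the operator order,
\begin{align}
\Pr\{Y+\log U>x\}&=\Tr[\varrho(I+e^x\Lambda^{-1}\tau)^{-1}]\notag\\
&\le\Tr[\varrho(I+e^x\Lambda^{-1}\sigma)^{-1}]=\Pr\{\widehat Z+\log U>x\}.
\end{align}
Thus
\begin{equation}
\Was(Y+\log U,\widehat Z+\log U)=\ee\widehat Z-\ee Y=\Tr[\sigma(\log\tau-\log\sigma)]\le\log\Tr\tau\le C,
\end{equation}
by nonnegativity of the relative entropy of $\sigma$ with respect to $\tau/\Tr\tau$. Removing $\log U$ from both arguments costs at most $2\ee|\log U|<\infty$. Together with \eqref{eq:W1}, this bounds $\Was(Y,Z)$.
\end{proof}

\subsection{Completing the proof}

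\begin{proof}[Proof of Theorem~\ref{thm:third}]
Set $\gamma\coloneqq C_0mn^{-\kappa}$ and $\tau\coloneqq\gamma\,\tau_1\otimes\tau_2$. The spectral projectors of $\Lambda$ commute with $\varrho$ and $\tau$. By Lemma~\ref{lem:dom}, Corollary~\ref{cor:block} applies to $\varrho$ with $r_t$ as in \eqref{eq:schedule}.

\emph{From the error formula to a probability.} We have
\begin{equation}\label{eq:omegadot}
-\dot\omega_t=\sum_{\mu_1,\mu_2}\frac{\gamma\mu_1\mu_2}{(1+t\gamma\mu_1\mu_2)^2}\;a_{1,\mu_1}\otimes a_{2,\mu_2}.
\end{equation}
Consider one summand, and put $u=t\gamma\mu_1\mu_2$. The inequality
\[
(I+t\tau)^{-1}\ge\frac1{1+u}\,\one\{\tau_1\le\mu_1\}\otimes\one\{\tau_2\le\mu_2\}
\]
gives $\omega_t\ge w_{1,\mu_1}\otimes w_{2,\mu_2}/(1+u)$. Both sides commute with $r_t$, so
\begin{equation}\label{eq:product}
(I+r_t\omega_t)^{-2}\le(I+r_t\omega_t)^{-1}
\le\Bigl(I+\frac{r_t\,(w_{1,\mu_1}\otimes w_{2,\mu_2})}{1+u}\Bigr)^{-1}.
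\end{equation}

Take the two triples \eqref{eq:triple} to be independent. Let $U$ and $U'$ be further independent variables, each with density $(1+u)^{-2}$ on $(0,\infty)$. Insert \eqref{eq:omegadot} and \eqref{eq:product} into \eqref{eq:block}, and change variables from $t$ to $u$ in each summand. Since $t\ell_1\ell_2=ue^{Y_1+Y_2}/\gamma$, we obtain
\begin{align}
\berr(\varrho,m)&\le\ee\Bigl[\Bigl(1+\frac{g(Ue^{Y_1+Y_2}/\gamma)\,e^{-\Delta_1-\Delta_2}}{1+U}\Bigr)^{-1}\Bigr]\notag\\
&=\Pr\bigl\{g(Ue^{Y_1+Y_2}/\gamma)<U'(1+U)e^{\Delta_1+\Delta_2}\bigr\}.
\end{align}
By \eqref{eq:g}, if $g(x)<y$ and $y\ge1$, then $x\le4y^2$. Apply this with $y=(1+U')(1+U)e^{\Delta_1+\Delta_2}$, and write $Y_i'\coloneqq Y_i-2\Delta_i$. The result is
\begin{equation}\label{eq:classical}
\berr(\varrho,m)\le\Pr\{Y_1'+Y_2'\le\log m-\kappa\log n+\Xi\},\qquad
\Xi\coloneqq\log\frac{4C_0(1+U)^2(1+U')^2}U.
\end{equation}
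The variable $\Xi$ is independent of $(Y_1',Y_2')$, and $\ee|\Xi|$ is a finite numerical constant.

\emph{Using the two halves.} By Lemma~\ref{lem:proxy}, there are independent pairs $(Y_i',Z^{(i)})$, $i=1,2$, such that $Z^{(i)}$ is distributed as $Z_{n_i}$ and $\delta_i\coloneqq|Y_i'-Z^{(i)}|$ has mean at most $C$. The sum $Z\coloneqq Z^{(1)}+Z^{(2)}$ is distributed as $Z_n$.

If $Y_1'+Y_2'\le x<Z$, then $Z\in(x,x+2\delta_1]$ or $Z\in(x,x+2\delta_2]$. Condition on the first pair and apply \eqref{eq:anti} to $Z^{(2)}$. The first event then has probability at most $C(1+2\ee\delta_1)/\sqrt{n_2}$, and the second is bounded symmetrically. Hence, for all $x$,
\begin{equation}
\Pr\{Y_1'+Y_2'\le x\}\le\Pr\{Z_n\le x\}+C/\sqrt n.
\end{equation}
Use this in \eqref{eq:classical} conditionally on $\Xi$. By \eqref{eq:anti}, removing $\Xi$ from the threshold costs at most $C(1+\ee|\Xi|)/\sqrt n$. This proves \eqref{eq:uniform}.

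\emph{Choosing the dimension.} Let $C'$ be the sum of the constants in \eqref{eq:BE} and \eqref{eq:uniform}. For large $n$, set
\begin{equation}
x_n\coloneqq n\Ic+\sqrt{n\Vc}\,\Phi^{-1}(\err-C'/\sqrt n),\qquad m_n\coloneqq\max\{1,\lfloor n^\kappa e^{x_n}\rfloor\}.
\end{equation}
Since $\Ic<\log d$, we have $m_n\le d^n$ for large $n$. If $m_n\ge2$, then $\berr(\varrho,m_n)\le\err$, and a fixed protocol is selected as in Theorem~\ref{thm:main}. If $m_n=1$, the error is zero. In both cases $\log m_n\ge x_n+\kappa\log n-\log2$. As $\Phi^{-1}$ is Lipschitz near $\err$, this gives \eqref{eq:third} for distillation and generation. The conversion \eqref{eq:conversion} gives transmission with a larger constant.
\end{proof}

\section{Matching converse bounds}\label{sec:converse}

\subsection{Statement}

\begin{theorem}[Exact third-order terms]\label{thm:converse}
Let $\rho_{AB}$ have $d\ge2$ and $\Vc>0$, and fix $0<\err<1$. The expansion
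\begin{equation}\label{eq:exact}
\log m_n^*=n\Ic+\sqrt{n\Vc}\,\Phi^{-1}(\err)+\kappa\log n+O(1)
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\Ic>0$, and $m_n^*$ is the largest $m\le d^n$ with $\berr(\rho^{\otimes n},m)\le\err$.
\item[(ii)] $\rho$ is maximally correlated, and $m_n^*$ is the largest target dimension distillable from $\rho^{\otimes n}$ with infidelity at most $\err$. This holds for both one-way and two-way LOCC.
\end{enumerate}
\end{theorem}

For nonsingular states, the upper bound in (ii) also follows from the testing converse of Cheng and Liu~\cite[Proposition~6.7]{CL}, by Rains's comparison with a separable state~\cite{Rains}. The argument below treats both values of $\kappa$ and both cases together. It writes the fidelity as the acceptance probability of an effect with a small second moment.

\subsection{Effects with a small second moment}

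\begin{lemma}\label{lem:converse}
Suppose $\Vc>0$. Let $0\le T\le I$ act on $(AB)^n$, and let $c\ge0$ and $m\ge1$ satisfy $\Tr_A[(T-cI)^2]\le I/m$. Then
\begin{equation}\label{eq:convlemma}
\Tr[\rho^{\otimes n}T]\le\Pr\{Z_n>\log m-\kappa\log n\}+2c+C/\sqrt n.
\end{equation}
\end{lemma}

\begin{proof}
Write the spectral decompositions $\varrho=\rho^{\otimes n}=\sum_{\lambda>0}\lambda\Pi_\lambda$ and $\sigma=\rho_B^{\otimes n}=\sum_ssE_s$. For a real threshold $x$, define
\begin{equation}
N\coloneqq\sum_{\lambda\le e^xs}\sqrt\lambda\,E_s\Pi_\lambda,\qquad M\coloneqq\varrho^{1/2}-N.
\end{equation}
The operators $E_s\Pi_\lambda$ are orthogonal in the Hilbert--Schmidt inner product. Thus $\|M\|_2^2=\Pr\{Z_n>x\}$ and $\Tr[N\varrho^{1/2}]=\Pr\{Z_n\le x\}$. Expanding gives
\begin{equation}
\Tr[\varrho T]=\Tr[M^\dagger TM]+2\operatorname{Re}\Tr[TN\varrho^{1/2}]-\Tr[N^\dagger TN].
\end{equation}
Drop the last term and write $T=cI+(T-cI)$ in the middle one. For every $\tau>0$ on $B^n$, the Cauchy--Schwarz inequality yields
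\begin{equation}\label{eq:key}
\Tr[\varrho T]\le\Pr\{Z_n>x\}+2c+2\,\|(T-cI)\tau^{1/2}\|_2\;\|\tau^{-1/2}N\varrho^{1/2}\|_2.
\end{equation}
By hypothesis, the first norm is at most $\sqrt{\Tr\tau/m}$.

For $\tau=\sigma$, orthogonality and \eqref{eq:anti} give
\begin{equation}\label{eq:tail}
\|\sigma^{-1/2}N\varrho^{1/2}\|_2^2=\ee\bigl[e^{Z_n}\one\{Z_n\le x\}\bigr]\le Ce^x/\sqrt n.
\end{equation}
With $e^x=m/\sqrt n$, the product of norms in \eqref{eq:key} is at most $C/\sqrt n$. This proves the nonsingular case.

Now let $\rho$ be singular, and let $S_\lambda$ project onto the support of $\Tr_A\Pi_\lambda$. Two strings of one-copy eigenvalues with different products differ at some position. Hence the $S_\lambda$ are mutually orthogonal. Since $\sigma=\sum_\lambda\lambda\Tr_A\Pi_\lambda>0$, they sum to the identity and commute with $\sigma$. Moreover,
\begin{equation}\label{eq:singularfacts}
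S_\lambda\Pi_\lambda=\Pi_\lambda,\qquad s\Tr_{B^n}[E_sS_\lambda]=\lambda\Tr[E_s\Pi_\lambda].
\end{equation}
Choose
\begin{equation}
\tau\coloneqq\sum_{\lambda,s}s\,e^{-|\log(\lambda/s)-x|/2}\,E_sS_\lambda.
\end{equation}
By \eqref{eq:singularfacts} and \eqref{eq:anti},
\begin{align}
\Tr\tau&=\ee\,e^{-|Z_n-x|/2}\le C/\sqrt n,\\
\|\tau^{-1/2}N\varrho^{1/2}\|_2^2&=\ee\bigl[e^{Z_n}e^{(x-Z_n)/2}\one\{Z_n\le x\}\bigr]\le Ce^x/\sqrt n.
\end{align}
The product of norms in \eqref{eq:key} is now at most $C/\sqrt n$ for the larger threshold $e^x=m$. This proves the singular case.
\end{proof}

\subsection{Proof of the expansions}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Theorem~\ref{thm:third} gives the lower bound in both cases. For the upper bounds, we verify the hypothesis of Lemma~\ref{lem:converse}.

\emph{Case (i).} In this part, $d$ stands for $\dim A^n$. Choose an optimizer $D_V$ in \eqref{eq:Fstar} for $\theta=V^\dagger\varrho V$. The choice can be made measurable in $V$, since the feasible set is compact and the objective is continuous. Then
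\begin{equation}
1-\berr(\varrho,m)=\Tr[\varrho T],\qquad T\coloneqq\frac d{m^2}\ee[VD_VV^\dagger].
\end{equation}
From $0\le D_V\le mI$ and $\ee Q=\frac mdI$ we get $0\le T\le I$. Put $D_V^0\coloneqq D_V-I/m$, so that
\[
T_0\coloneqq T-\frac I{m^2}=\frac d{m^2}\ee[VD_V^0V^\dagger],\qquad
\Tr_LD_V^0=0,\qquad \Tr_L[(D_V^0)^2]\le mI.
\]
The last bound follows from $D_V^2\le mD_V$.

For any operator $X$ on $(AB)^n$, let $X_V^0\coloneqq V^\dagger XV-(I_L/m)\otimes\Tr_L[V^\dagger XV]$. By \eqref{eq:ab} and \eqref{eq:moments},
\begin{align}
\ee\|X_V^0\|_2^2&=\Bigl(a-\frac bm\Bigr)\|X\|_2^2+\Bigl(b-\frac am\Bigr)\|X_B\|_2^2\notag\\
&=\frac{m^2-1}{d^2-1}\Bigl(\|X\|_2^2-\frac1d\|X_B\|_2^2\Bigr)\le\frac{m^2}{d^2}\|X\|_2^2.
\end{align}
For every $\tau\ge0$ on $B^n$, the relation $\Tr_LD_V^0=0$ and the Cauchy--Schwarz inequality now give
\begin{equation}
\bigl|\Tr[T_0\tau^{1/2}X]\bigr|=\frac d{m^2}\bigl|\ee\Tr[D_V^0\tau^{1/2}X_V^0]\bigr|
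\le\frac d{m^2}\sqrt{m\Tr\tau}\;\frac md\|X\|_2=\sqrt{\frac{\Tr\tau}m}\,\|X\|_2.
\end{equation}
As $X$ is arbitrary, $\Tr[\tau T_0^2]\le\Tr\tau/m$. As $\tau$ is arbitrary, $\Tr_AT_0^2\le I/m$. So the lemma applies with $c=1/m^2$. At $m=m_n^*$ this constant is exponentially small, by the lower bound and $\Ic>0$.

\emph{Case (ii).} Let $\mathcal L$ be an LOCC protocol with target dimension $m$. Let $P$ project onto the span of the correlated basis vectors $\ket{x^nx^n}$, which contains the support of $\varrho$. The fidelity is $\Tr[\varrho T]$ for the effect $T\coloneqq P\mathcal L^\dagger(\Phi^m)P$.

The protocol maps each product state $\ket{x^nx^n}$ to a separable state, whose overlap with $\Phi^m$ is at most $1/m$. Therefore
\begin{equation}
\Tr_AT^2\le\Tr_AT=\sum_{x^n}\bra{x^nx^n}T\ket{x^nx^n}\,\proj{x^n}\le I/m,
\end{equation}
and the lemma applies with $c=0$.

In both cases, \eqref{eq:convlemma} and \eqref{eq:BE} give
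\begin{equation}
\Phi\Bigl(\frac{\log m_n^*-\kappa\log n-n\Ic}{\sqrt{n\Vc}}\Bigr)\le\err+O(n^{-1/2}).
\end{equation}
Inverting $\Phi$ proves the upper bound in \eqref{eq:exact}.
\end{proof}

\subsection{The reach of the binary-testing bound}
Inequality \eqref{eq:key} also limits the bound \eqref{eq:CW}, for every state with $\Vc>0$. Its derivation did not use the second-moment hypothesis. Take $c=0$, $\tau=\sigma$, and $e^x=m/2$. Using $\|T\sigma^{1/2}\|_2^2\le\Tr[T\sigma]$, the estimate \eqref{eq:tail}, and the arithmetic--geometric mean inequality, we find that every effect $T$ satisfies
\begin{equation}
\Tr[\varrho T]\le\Pr\{Z_n>\log(m/2)\}+\frac m2\Tr[T\sigma]+\frac C{\sqrt n}.
\end{equation}
For $n$ copies, $\cB(\varrho)\ge\frac m2I\otimes\sigma-\frac m{d^n}\varrho$. Together with \eqref{eq:anti} and $e_{d^n,m}\le1$, this yields
\begin{equation}
e_{d^n,m}\Bigl(1-\frac{e_{d^n,m}}{d^nm}\Bigr)\ge\Pr\{Z_n\le\log m\}-\frac C{\sqrt n}-\frac m{d^n}.
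\end{equation}
The last term is exponentially small when $\log m=n\Ic+O(\sqrt n)$. By \eqref{eq:BE}, the bound \eqref{eq:CW} therefore cannot certify \eqref{eq:third} with a positive coefficient of $\log n$ at any nontrivial target dimension.

\section{Conclusion}

\subsection{Summary}
Integrating resolvents along an increasing path gives a valid decoder, and its average fidelity is controlled by a single Haar moment. The resulting one-shot theorem contains the binary-testing theorem of Can and Wilde. For every nonsingular state with positive variance, a path that ranks symmetry blocks by their largest eigenvalues adds $\frac12\log n$ to the achievable expansion. For maximally correlated states with positive variance, the converse determines the optimal yield up to a bounded number of ebits.

\subsection{Future directions}
Outside the maximally correlated class, our converse concerns only the random-subspace ensemble. It cannot extend to all protocols for all states, since the coherent information is not always the optimal first-order rate. It would be interesting to decide whether \eqref{eq:third} is optimal for the low-noise channels whose second-order capacity is determined in~\cite{MF}. We have not optimized the constant term, and we have not given an efficient circuit for the decoder.

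\appendix

\section{Proof of the central-envelope lemma}\label{app:envelope}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $\rho=\sum_ip_i\proj i$ in a complete eigenbasis of $AB$. Let $E_{ij}$ be the sum of $\ket i\bra j$ over the $n$ tensor positions. These operators represent the general linear Lie algebra. By Schur--Weyl duality~\cite{FH},
\[
(AB)^{\otimes n}=\bigoplus_\nu\mathcal V_\nu\otimes\mathcal M_\nu,
\]
the permutation-invariant operators are exactly those of the form $\bigoplus_\nu O_\nu\otimes I$, and the $E_{ij}$ act irreducibly on each $\mathcal V_\nu$.

Write $\rho^{\otimes n}=\bigoplus_\nu\rho_\nu\otimes I$. Let $\ell_\nu$ be the largest eigenvalue of $\rho_\nu$ if $\rho_\nu\ne0$, and let $\ell_\nu=1$ otherwise. Then $\Lambda\coloneqq\bigoplus_\nu\ell_\nu I$ has the stated order and commutation properties. It remains to bound $\Tr[\rho^{\otimes n}J]$.

Fix $\nu$ with $\rho_\nu\ne0$, and let $\mathcal W\subseteq\mathcal V_\nu$ be the eigenspace for $\ell_\nu$. If $p_j>0$, then
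\begin{equation}\label{eq:ladder}
\rho^{\otimes n}E_{ij}=\frac{p_i}{p_j}E_{ij}\,\rho^{\otimes n}.
\end{equation}
If $p_j=0$, then $E_{ij}$ annihilates the support of $\rho^{\otimes n}$. Since $\ell_\nu$ is the largest eigenvalue, every $E_{ij}$ with $p_i\ge p_j$ maps $\mathcal W$ into itself.

Order the generators so that those with $p_i<p_j$ stand on the left. By the Poincar\'e--Birkhoff--Witt theorem, every product of generators is a linear combination of ordered monomials. By irreducibility, $\mathcal V_\nu$ is therefore spanned by the vectors
\[
\Bigl(\prod_{(i,j):\,p_i<p_j}E_{ij}^{k_{ij}}\Bigr)w,\qquad k_{ij}\ge0,
\]
where $w$ runs through a basis of $\mathcal W$. By \eqref{eq:ladder}, each of these is zero or an eigenvector of $\rho_\nu$ with eigenvalue $\ell_\nu\prod(p_i/p_j)^{k_{ij}}$. Selecting a basis among them and summing geometric series gives
\begin{equation}
\Tr\rho_\nu^{1/2}\le C_\rho\,\ell_\nu^{1/2}\dim\mathcal W,\qquad
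C_\rho\coloneqq\prod_{(i,j):\,p_i<p_j}\Bigl(1-\sqrt{p_i/p_j}\Bigr)^{-1}.
\end{equation}
Since $\log y\le\sqrt y$ for $y>0$,
\begin{equation}
\Tr[\rho_\nu(\log\ell_\nu-\log\rho_\nu)]\le\ell_\nu^{1/2}\Tr\rho_\nu^{1/2}\le C_\rho\,\ell_\nu\dim\mathcal W\le C_\rho\Tr\rho_\nu.
\end{equation}
Multiplying by $\dim\mathcal M_\nu$ and summing over $\nu$ proves $\Tr[\rho^{\otimes n}J]\le C_\rho$.
\end{proof}

\section{Proof of the operator anticoncentration lemma}\label{app:esseen}

\begin{proof}[Proof of Lemma~\ref{lem:esseen}]
In the notation of Definition~\ref{def:singular}, set $\chi(s)\coloneqq\sum_a\lambda_a^{\mathrm is}\beta_a$ for real $s$. We first show that its trace norm decreases quadratically near $s=0$.

By nonsingularity, $\Tr[\beta_a\beta_b]>0$ for some $a\ne b$. Expanding in eigenvectors, we find unit vectors $u,v$ and a number $w>0$ such that
\[
\beta_a\ge w\proj u,\qquad\beta_b\ge w\proj v,\qquad\eta\coloneqq|\langle u|v\rangle|^2>0.
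\]
A $2\times2$ matrix satisfies $\|M\|_1^2=\|M\|_2^2+2|\det M|$. Hence, for real $\varphi$,
\begin{equation}
\bigl\|\proj u+e^{\mathrm i\varphi}\proj v\bigr\|_1^2=(2+2\eta\cos\varphi)+2(1-\eta)=4\bigl(1-\eta\sin^2(\varphi/2)\bigr).
\end{equation}
Split off these two rank-one parts from $\chi(s)$. The remaining positive operators have total trace $1-2w$. With $\theta\coloneqq\log(\lambda_b/\lambda_a)\ne0$, the triangle inequality gives
\begin{equation}
\|\chi(s)\|_1\le1-2w+2w\sqrt{1-\eta\sin^2(s\theta/2)}\le1-w\eta\sin^2(s\theta/2).
\end{equation}
Thus there are $0<\delta\le1$ and $c_1>0$, depending only on $\rho$, with $\|\chi(s)\|_1\le e^{-c_1s^2}$ for $|s|\le\delta$.

The Fej\'er kernel
\[
k(y)\coloneqq\int_{-\delta}^\delta\Bigl(1-\frac{|s|}\delta\Bigr)e^{\mathrm isy}\dd s
\]
is nonnegative, and $k(y)\ge\delta\cos1\ge\delta/2$ for $|y|\le1$. So the indicator of $[x,x+1]$ is at most $\frac2\delta k(\,\cdot-x)$. Apply this to $\log\rho^{\otimes n}$ on the support of $\rho^{\otimes n}$. The left side of \eqref{eq:esseen} is then at most the Hermitian operator
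\begin{equation}\label{eq:fourier}
\frac2\delta\int_{-\delta}^\delta\Bigl(1-\frac{|s|}\delta\Bigr)e^{-\mathrm isx}\chi(s)^{\otimes n}\dd s.
\end{equation}
For any matrix $M$ and any $|z|\le1$, the singular value decomposition shows that $zM+\bar zM^\dagger\le|M|+|M^\dagger|$. Taking the Hermitian part of the integrand, we see that \eqref{eq:fourier} is at most $\xi/\sqrt n$, where
\begin{equation}
\xi\coloneqq\frac{\sqrt n}\delta\int_{-\delta}^\delta\bigl(|\chi(s)|^{\otimes n}+|\chi(s)^\dagger|^{\otimes n}\bigr)\dd s.
\end{equation}
This operator is positive, permutation invariant, and independent of $x$. Finally,
\[
\Tr\xi\le\frac{2\sqrt n}\delta\int_{-\infty}^\infty e^{-nc_1s^2}\dd s=\frac2\delta\sqrt{\frac\pi{c_1}}.\qedhere
\]
\end{proof}

\end{document}
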